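# The Gaussian Homotopy Is the Only Optimal One for Sums of Double Wells

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuation method deforms a convex problem into a nonconvex one and carries a local minimizer along. Many deformations are in use. We ask which of them ends at the best point in the worst case.

We answer this for a family of NP-hard problems that includes real phase retrieval. The objective averages an even double-well loss $\varphi$ over linear measurements, and some unknown point puts every measurement at the bottom of a well. A homotopy applies one fixed, sufficiently smooth deformation to every term, passing through double wells that are not quartic polynomials. The deformation need not be a convolution.

We show that no such homotopy can guarantee a value below $\min_\sigma \mathbb E\,\varphi(\sigma Z)$, where $Z$ is standard normal. A homotopy guarantees this value, in the limit of fine schedules, **if and only if** it is Gaussian smoothing up to changes of scale. Every other homotopy falls short on a finite instance, even when its local minimizations are done by gradient flow.

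For the amplitude loss $(|x|-1)^2$, it follows that mean-field annealing and Poisson smoothing are strictly worse than Gaussian smoothing. Poisson smoothing nevertheless attains the optimal guarantee along every path with nonsingular Hessian.

# 1 INTRODUCTION

Mobahi's dissertation [1] studies optimization by Gaussian smoothing and closes with two questions about the method. The first is what happens with other kernels, such as those of Poisson and Bessel. The second concerns paths of minimizers along which the Hessian stays nonsingular. Behind both lies the question of whether the Gaussian is the right way to deform an objective, or only a convenient one.

## 1.1 Homotopy Continuation

We consider objectives and homotopies of the form

$$f(\theta)=\frac1M\sum_{i=1}^M\varphi(\langle a_i,\theta\rangle),\qquad g(\theta,t)=\frac1M\sum_{i=1}^M\varphi_t(\langle a_i,\theta\rangle).\tag{1.1}$$

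Here $\varphi_0=\varphi$ has two symmetric wells and $\varphi_1$ is convex. The vectors $a_i$ are not random. For $\varphi(x)=(|x|-1)^2$ this is real phase retrieval, with each measurement divided by its observed magnitude. Equivalently, it is the search for a sign vector in a given subspace.

Deforming each term separately is the idea of graduated nonconvexity [2] and of mean-field annealing [3]. These methods differ in their choice of $\varphi_t$.

## 1.2 Smoothing

There are two classical arguments for the Gaussian. Scale-space theory singles it out among linear filters by axioms about edges and extrema [4–6]. Mobahi and Fisher [7] derive the heat equation as the best affine approximation of an evolution toward the convex envelope. Neither argument concerns the quality of the final minimizer.

Bounds on that quality are given in [8] and, under structural assumptions on the objective, in [9, 10]. Other kernels are analyzed in [11]. These are guarantees for particular schemes. We know of no earlier result showing that a guarantee forces the choice of homotopy.

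## 1.3 Contributions

Our main result, Theorem 6, identifies the best worst-case value of the homotopies defined in Section 2.1. It shows that the Gaussian ones alone attain it. We assume no linearity and no semigroup property, so the heat equation is derived from optimality itself. Chapter 3 applies this to the questions of [1].

The new part is the proof that every other homotopy fails. The two supporting results adapt known ideas.

- The Gaussian guarantee combines the non-enhancement of extrema [6] with a test of the Hessian along the unknown solution. Such tests are common in phase retrieval, for example in [12].
- The matching NP-hardness follows the reduction of [13, 14].

For the amplitude loss, the constant is the $2/\pi$ of Nesterov [15], whose optimality is proved in [14]. Our counterexamples lead the iterates through a chain of saddles, a device used for another purpose in [16].

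# 2 OPTIMAL HOMOTOPIES

## 2.1 Assumptions and Notations

We write $k_\sigma$ for the normal density of variance $\sigma^2$ and $Z$ for a standard normal variable. We put $x_i=\langle a_i,\theta\rangle$ and write $\operatorname{avg}$ for the mean over $i$. Primes on $\varphi_t$ are derivatives in $x$, and dots are derivatives in $t$.

A **double well** is an even, locally Lipschitz function of polynomial growth whose derivative on $(0,\infty)$ is convex, negative near $0$, and positive for large $x$.

A **homotopy** for $\varphi$ is a jointly continuous family $\varphi_t(x)$, $0\le t\le1$, with $\varphi_0=\varphi$ and the following properties.

- **(H1)** It is $C^4$ on $\mathbb R\times(0,1]$. Its derivatives of order at most four are polynomially bounded in $x$, locally uniformly in $t\in(0,1]$. The bound on $\dot\varphi_t$ is uniform on $(0,1]$.
- **(H2)** For $t<1$, $\varphi_t$ is a double well and is not a quartic polynomial.
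- **(H3)** $\varphi_1''(0)=0<\varphi_1''''(0)$.

Thus $t=1$ is the moment when the loss becomes convex. Any further deformation through convex losses leaves the minimizer at the origin and can be ignored.

## 2.2 Definitions

An **instance** is a finite spanning family $a_1,\dots,a_M$ in a Euclidean space. It is **solvable** if some $\theta^*$ has $|\langle a_i,\theta^*\rangle|=1$ for all $i$. A multiple of $\theta^*$ then attains $f=\min\varphi$.

> **Algorithm 1 (Continuation).** Take a schedule $1=t_0>t_1>\dots>t_K>0$ and set $\theta^0=0$. For $k=1,\dots,K$, let $\theta^k$ be a local minimizer of $g(\cdot,t_k)$ with $g(\theta^k,t_k)\le g(\theta^{k-1},t_k)$. Output $\theta^K$.

Any such sequence is a **run**. Its **mesh** is the largest of $t_K$ and the gaps $t_{k-1}-t_k$. The **worst-case value** of the homotopy is

$$\mathcal W=\sup_{\text{solvable instances}}\ \lim_{\delta\to0}\ \sup_{\text{runs of mesh}\le\delta} f(\theta^K).$$

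In a **gradient run**, $\theta^k$ is the end of a finite chain of trajectories of the gradient flow of $g(\cdot,t_k)$. The chain starts at $\theta^{k-1}$. At a critical point that is not a local minimizer, it continues along a trajectory issuing from that point. In the first step it leaves the origin tangent to a direction of most negative curvature.

Define

$$\gamma=\min_{\sigma\ge0}\mathbb E\,\varphi(\sigma Z),$$

and let $\sigma^*$ be the minimizer.

**Definition.** A homotopy is **Gaussian** if, for $0<t<1$,

$$\varphi_t(x)=\kappa(t)\,[\varphi\star k_{\sigma(t)}](\lambda(t)x)+e(t).\tag{2.1}$$

Here $\kappa,\lambda>0$, the functions $\kappa,\lambda,e,\sigma^2$ are $C^1$, and $\sigma$ is nondecreasing with limits $0$ and $\sigma^*$ at the two ends. The functions $\kappa,\lambda,e$ only change the units of $g$ and $\theta$.

**Example.** Quartics are excluded because they need no continuation. Let $\varphi=x^4-2x^2$. At a local minimizer of a solvable instance, the radial derivative gives $\operatorname{avg}x_i^4=\operatorname{avg}x_i^2$. The second derivative along $\theta^*$ gives $\operatorname{avg}x_i^2\ge1/3$. Hence $f\le-1/3=\gamma$.

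## 2.3 Basic Properties

Put $G(r,t)=\mathbb E\,\varphi_t(rZ)$.

**Proposition 1.**

(a) *As a function of $v=r^2>0$, $G$ has positive second derivative. Its minimizing radius $r(t)$ is continuous on $[0,1]$, is $C^1$ on $(0,1)$, and vanishes only at $t=1$.*

(b) *For any instance, the critical points of $g(\cdot,t)$, $t>0$, have value at most $\varphi_t(0)$. They lie in a bounded set independent of $t$.*

(c) *For every non-quartic double well, $\varphi\star k_{t\sigma^*}$ is a homotopy.*

**Proposition 2.** *Every Gaussian homotopy has $\mathcal W\le\gamma$.*

*Proof Sketch.* By the heat equation, the derivative of the objective in $\sigma^2$ is half its second derivative along $\theta^*$. This is nonnegative at every local minimizer. ∎

## 2.4 Uniqueness of the Optimal Homotopy

**Main Result (Theorem 6).** Under (H1)–(H3), a homotopy guarantees the value $\gamma$ on solvable instances exactly when it is Gaussian.

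We first describe a homotopy by a curve that does not depend on units. Let $H_k$ be the monic Hermite polynomials for the standard normal law. For even $k\ge4$, set

$$h_k(r,t)=r^{-4}\,\mathbb E[H_k(Z)\varphi_t(rZ)].$$

For $t>0$ this equals $\mathbb E[H_{k-4}(Z)\varphi_t''''(rZ)]$, so it extends continuously to $r=0$. Also $h_4=4\partial_v^2G>0$ for $r>0$, and $h_4(0,1)>0$. The **shape** of the homotopy is

$$w_k(t)=\frac{h_k(r(t),t)}{h_4(r(t),t)},\qquad w=(w_6,w_8,\dots).$$

Each $w_k$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$. We have $w(1)=0$, while (H2) gives $w(t)\ne0$ for $t<1$. Write $(Nw)_k=(k-4)w_k$.

**Lemma 3.** *Suppose that for every $t\in(0,1)$ there is $b(t)\ge0$ with $\dot w(t)=-b(t)Nw(t)$. Then the homotopy is Gaussian.*

A **probe** is a finitely supported list $\nu=(c_4,c_6,\dots)$. With $w_4=1$, it defines two functions,

$$\nu(t)=\sum_kc_kw_k(t),\qquad \nu^\circ(t)=-\sum_kk\,c_kw_k(t).$$

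Note that $\nu^\circ$ is again a probe. A real number $c$ denotes the probe $(c,0,0,\dots)$.

A probe will describe a slightly non-normal distribution of the measurements $x_i$. Then $\nu$ measures the excess loss, and $\nu^\circ$ measures the curvature along $\theta^*$.

A **gate** from $\tau$ to $\tau'\in(0,\tau)$ is a probe $\chi$ that is positive on $(\tau',\tau]$ and has $\chi(\tau')=0<\dot\chi(\tau')$.

A **staircase** consists of times $1=\tau_0>\dots>\tau_J=0$ and probes $\nu_1,\dots,\nu_J$ such that

- **(S1)** $\nu_j^\circ>0$ on $[\tau_j,\tau_{j-1}]$ for every $j$;
- **(S2)** $\nu_{j+1}(\tau_j)<\nu_j(\tau_j)$ for $j<J$;
- **(S3)** there is a gate $\chi_j$ from $\tau_{j-1}$ to $\tau_j$ for $j<J$.

**Lemma 4.** *If the homotopy is not Gaussian, it has a staircase with $\nu_J(0)>0$.*

*Proof Sketch.* Where the equation of Lemma 3 fails, the excess loss can turn positive while the curvature stays positive. The other stages lead to that moment and then preserve the sign. ∎

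**Lemma 5.** *Fix a staircase and put $A=(\sigma^*)^4h_4(\sigma^*,0)>0$. For each small $\varepsilon>0$ there is a solvable instance on which every gradient run of sufficiently small mesh ends with*

$$f(\theta^K)\ge\gamma+\varepsilon A\,\nu_J(0)-o(\varepsilon).\tag{2.2}$$

*For each sufficiently fine schedule, at least one run satisfies (2.2).*

*Proof Sketch.* We perturb a normal distribution so that each stage becomes a local minimizer on its own coordinate axis. Its gate makes it unstable at the prescribed time, and the flow moves to the next stage. ∎

**Theorem 6.** *Every homotopy satisfying (H1)–(H3) has $\mathcal W\ge\gamma$, with equality if and only if it is Gaussian. If it is not Gaussian, there are $c>0$ and a solvable instance on which every gradient run of sufficiently small mesh ends with $f\ge\gamma+c$.*

## 2.5 Other Algorithms

The value $\gamma$ is also a barrier for methods other than continuation.

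**Proposition 7.** *Fix a double well $\varphi$ and $0<\varepsilon<\gamma-\min\varphi$. It is NP-hard to distinguish solvable rational instances from those with $\inf f\ge\gamma-\varepsilon$.*

## 2.6 Proofs

### Proof of Proposition 1

The function $\varphi_t'$ is convex on $(0,\infty)$ and $\varphi_t'(0+)\le0$. Hence $\varphi_t'(x)/x$ is nondecreasing, so $\Phi_t(y)=\varphi_t(\sqrt y)$ is convex. By (H2) and (H3), $\Phi_t$ is not affine and eventually exceeds $\Phi_t(0)$. Compactness in $t$ gives $c,C>0$ with

$$\varphi_t(x)-\varphi_t(0)\ge cx^2-C.\tag{2.3}$$

(a) We have $G=\mathbb E\,\Phi_t(vZ^2)$. The measure $\Phi_t''$ is nonnegative and nonzero, and $Z^2$ has a positive smooth density on $(0,\infty)$. Thus $\partial_v^2G>0$. By (2.3), the minimizer exists, is unique, and is continuous in $t$. It is positive exactly when $\Phi_t'(0+)<0$, that is, when $t<1$. The implicit function theorem gives differentiability.

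(b) On each ray, $g$ is convex in the squared radius. A nonzero critical point therefore minimizes $g$ on its ray. Boundedness follows from (2.3).

(c) The distribution $\varphi''$ is an even function, nondecreasing in $|x|$, plus a nonpositive atom at $0$. Write it as a superposition of constants, $-\delta_0$, and functions $\mathbf 1_{|x|>a}$ shifted by constants. This shows that $\varphi''\star k_\sigma$ is nondecreasing in $|x|$.

At the origin, the second and fourth derivatives of $\varphi\star k_\sigma$ are $2\partial_vG(\sigma,0)$ and $4\partial_v^2G(\sigma,0)$. Their signs follow from the argument of (a). Convolution preserves coercivity, and it produces a quartic only from a quartic. Finally, $\partial_\sigma[\varphi\star k_\sigma](x)=\mathbb E[Z\varphi'(x+\sigma Z)]$ is polynomially bounded. ∎

### Proof of Proposition 2

Fix a solvable instance. At a local minimizer of $g(\cdot,t)$, differentiate once along $\theta$ and twice along $\theta^*$:

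$$\operatorname{avg}x_i\varphi_t'(x_i)=0,\qquad\operatorname{avg}\varphi_t''(x_i)\ge0.\tag{2.4}$$

Put $\hat g=(g-e)/\kappa$. By (2.1) and the heat equation,

$$\kappa\,\partial_t\hat g=\frac{\dot\lambda}{\lambda}\operatorname{avg}x_i\varphi_t'(x_i)+\frac{1}{2\lambda^2}\frac{d\sigma^2}{dt}\operatorname{avg}\varphi_t''(x_i).$$

So $\partial_t\hat g\ge0$ at local minimizers.

Fix $0<\eta<\eta'<1$. The iterates are bounded, and $\partial_t\hat g$ is uniformly continuous on compact sets. For steps within $[\eta,\eta']$ we therefore have, uniformly,

$$\hat g(\theta^{k+1},t_{k+1})\le\hat g(\theta^k,t_{k+1})\le\hat g(\theta^k,t_k)+o(t_k-t_{k+1}).$$

At the first of these steps, Proposition 1(b) gives $\hat g\le G(\sigma(t_k),0)$. At the last of them, as the mesh tends to zero,

$$g\le\kappa(\eta)\,G(\sigma(\eta'),0)+e(\eta)+o(1).$$

By (H1), the remaining steps and the passage from $g(\cdot,t_K)$ to $f$ add $O(\eta)$.

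Let $\eta'\to1$. The bound becomes $\kappa(\eta)\gamma+e(\eta)+O(\eta)$. By (2.1) and $\sigma\le\sigma^*$, we have $\kappa(\eta)\gamma+e(\eta)=\min_rG(r,\eta)$. This tends to $\gamma$ as $\eta\to0$. ∎

### Proof of Lemma 3

Since $w\ne0$, the function $b$ is continuous. Some $w_k$ has a nonzero limit at $0$, so $s(t)=\int_0^tb$ is finite. Then

$$w_k(t)=e^{-(k-4)s(t)}w_k(0).$$

As $w(1)=0$, we have $s(t)\to\infty$ when $t\to1$.

Let $\psi_t(z)=\varphi_t(r(t)z)$. Its odd Hermite coefficients vanish. So does the second, which equals $r\,\partial_rG$ at $r(t)$. For $k\ge4$, the formula for $w_k$ gives

$$\mathbb E[H_k\psi_t]=\kappa(t)\,e^{-ks(t)}\,\mathbb E[H_k\psi_0],$$

with $\kappa(t)>0$ independent of $k$. By Mehler's formula,

$$\psi_t(z)=\kappa(t)\,\mathbb E\,\psi_0\big(e^{-s}z+\sqrt{1-e^{-2s}}\,Z\big)+e(t).$$

This is (2.1) with $\sigma=\sigma^*\sqrt{1-e^{-2s}}$ and $\lambda=\sigma^*e^{-s}/r(t)$. ∎

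### Proof of Lemma 4

We begin with a way of making gates.

$(*)$ *Suppose a probe $\ell$ is positive on $[\tau_*,\tau]$, and $\ell(a)\le0$ for some $a<\tau_*$. Then there is a gate from $\tau$ to some $\tau'\in(a,\tau_*)$.*

Indeed, Sard's theorem gives a regular value $c$ of $\ell$ strictly between $0$ and $\min_{[\tau_*,\tau]}\ell$. Let $\tau'$ be the largest time below $\tau_*$ at which $\ell=c$, and take $\chi=\ell-c$.

**The change of sign.** By Lemma 3, there is $t^*\in(0,1)$ at which $\dot w$ is not a nonpositive multiple of the nonzero vector $Nw$. The same holds for some finite truncation of these vectors. Hence there is a finitely supported $c=(c_6,c_8,\dots)$ with

$$\langle c,\dot w(t^*)\rangle<0,\qquad\langle c,Nw(t^*)\rangle<0.$$

Choose $c_4$ so that the resulting probe $\nu^*$ vanishes at $t^*$. We have $(\nu^*)^\circ=-4\nu^*-\langle c,Nw\rangle$. So $(\nu^*)^\circ>0$ and $\dot\nu^*<0$ on some interval $[t^*-\eta,t^*+\eta]\subset(0,1)$.

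**The stages before it.** Let $\mathcal R$ be the set of times in $(t^*,1]$ that can be reached from $1$ by finitely many gates. Put $\tau_*=\inf\mathcal R$, and suppose $\tau_*>t^*$.

Since $\dot w(t^*)\ne0$, some $a\in(t^*,\tau_*)$ has $w(a)\ne w(\tau_*)$. Choose a probe with $\ell(a)=0$ and $\ell(\tau_*)=1$. Applying $(*)$ with $\tau\in\mathcal R$ close to $\tau_*$ gives a point of $\mathcal R$ below $\tau_*$, a contradiction.

We can therefore reach some $\tau\in(t^*,t^*+\eta)$. On all stages so far we use the probe $-1$, for which $(-1)^\circ=4$. On the next stage, $[t^*-\eta,\tau]$, we use $\nu^*$ with the gate $\nu^*(t^*-\eta)-\nu^*$. Note that $\nu^*(\tau)<0<\nu^*(t^*-\eta)$.

**The stages after it.** Call a probe *positive* on an interval if both $\nu>0$ and $\nu^\circ>0$ there. Every $t<1$ has a neighborhood with a positive probe: arrange that $\langle c,Nw(t)\rangle=-5$ and $\nu(t)=1$.

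Now let $\mathcal R$ be the set of times reachable from $t^*-\eta$ by finitely many stages, each having a gate and a positive probe. Put $\tau_*=\inf\mathcal R$. Take a probe $\nu$ that is positive at $\tau_*$, and let $I$ be the largest interval around $\tau_*$ on which it is positive. Pick $\tau\in\mathcal R\cap I$.

If $0\notin I$, then $\nu$ or $\nu^\circ$ vanishes at the left end of $I$. Applying $(*)$ to that probe gives a point of $\mathcal R$ below $\tau_*$. Hence $0\in I$. We take $[0,\tau]$, with the probe $\nu$, as the last stage.

**The order of the levels.** At each junction, the two adjacent probes are nonzero and have the same sign. Multiplying $\nu_2,\nu_3,\dots$ in turn by suitable positive constants therefore gives (S2). ∎

### Proof of Lemma 5

**Step 1: a landscape on a simplex.** Let $n=2J-1$. Stage $j$ has a *rest vertex* $2j-1$. For $j\ge2$ it also has an *entry vertex* $2j-2$, whose purpose is to prevent a return to the previous stage. With a small $c>0$, define the probes

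$$T_{2j-1}=\nu_j,\qquad T_{2j-2}=\nu_j+c,\qquad X_{2j-1}=\chi_j\ \ (j<J),\qquad X_{2j-2}=-c/2.$$

Put $B_{i,i+1}=X_i+T_i-T_{i+1}$. For $l\ge i+2$ put $B_{il}=\Lambda$, a large constant. Extend $B$ symmetrically. For $p$ in the probability simplex, let

$$T(p)=\sum_ip_iT_i+\sum_{i<l}p_ip_lB_{il}.$$

The slope of $T$ at vertex $i$ toward vertex $l$ is $S_{il}=T_l-T_i+B_{il}$. In particular,

$$S_{i,i+1}=X_i,\qquad S_{i,i-1}=X_{i-1}+2(T_{i-1}-T_i).$$

For $0<j<J$, let $U_j=[\tau_j-2\eta,\tau_j+2\eta]$. Call vertex $2j$ *active* on $U_j$. Call vertex $2j-1$ *active* on $[\tau_j-2\eta,\tau_{j-1}+2\eta]\cap[0,1]$.

By (S1)–(S3), we can choose $c$, $\eta$ and $\Lambda$ so that the $U_j$ are disjoint subsets of $(0,1)$ and the following hold.

1. While $i$ is active, $T_i^\circ>0$ and $S_{il}>0$ for all $l\notin\{i,i+1\}$.
2. On $U_j$, $B_{i,i+1}>0$ for $i=2j-1$ and $i=2j$. So $T$ is strictly concave on these two edges.
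3. For $j<J$, the slope $S_{2j-1,2j}$ is positive at active times $t\ge\tau_j+\eta$ and negative on $[\tau_j-2\eta,\tau_j-\eta]$. The slope $S_{2j,2j+1}$ is always negative.

For the backward slopes in item 1, note that $S_{i,i-1}=3c/2$ at a rest vertex. At the entry vertex $2j$ it equals $\chi_j+2(\nu_j-\nu_{j+1}-c)$, which is positive near $\tau_j$.

**Step 2: a distribution with this landscape.** For a unit vector $\omega\in\mathbb R^n$, put $p_i=\omega_i^2$. The coefficient $c_k(p)$ of $T(p)$ has degree at most two in $p$. On the sphere it therefore equals a homogeneous polynomial $\sum_{|m|=k}d_m\omega^m$ with even exponents. Set

$$P(z)=\sum_k\sum_{|m|=k}d_m\prod_iH_{m_i}(z_i).$$

Let $\rho_0$ be the standard normal density on $\mathbb R^n$. Gaussian integration by parts gives

$$\int\varphi_t(r\langle\omega,z\rangle)\,P\rho_0\,dz=r^4\sum_kc_k(p)h_k(r,t).$$

Obtain a density $\rho_\varepsilon$ from $(1+\varepsilon P/2)^2\rho_0$ by normalizing its mass and rescaling each coordinate to unit variance. Since $P$ is orthogonal to quadratics, both corrections are $O(\varepsilon^2)$. Thus $(\rho_\varepsilon-\rho_0)/\varepsilon$ annihilates quadratics and tends to $P\rho_0$ in the Schwartz topology.

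Let $a=(z_0,z)\in\mathbb R^{1+n}$, where $z\sim\rho_\varepsilon$ and $z_0$ is an independent fair sign. The zeroth coordinate vector is the solution $\theta^*$. For now, define $g$ by the expectation over $a$. It is even in each coordinate of $\theta$. In the subspace $\theta_0=0$,

$$g(r\omega,t)=G(r,t)+\varepsilon r^4\big[h_4(r(t),t)\,T(p)(t)+o(1)\big].\tag{2.5}$$

The error tends to zero as $\varepsilon\to0$ and $r-r(t)\to0$. It does so uniformly in $t$, together with four derivatives in $\omega$. To see this, move the derivatives onto the density by rotating it. For $t\le1/2$ the radius is bounded away from zero. For $t\ge1/2$, subtract the quadratic Taylor polynomial of $\varphi_t$ before dividing by $r^4$. In both cases the integrand is polynomially bounded, uniformly in the parameters.

For small $\varepsilon$ and $0<t<1$, we obtain three properties.

**(P1)** *Each ray in $\theta_0=0$ has a unique positive radius $R$ at which the radial derivative vanishes. It is a nondegenerate minimum along the ray.*

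This follows as in Proposition 1. Moreover, $R\to r(t)$ uniformly as $\varepsilon\to0$.

**(P2)** *The point at radius $R$ on axis $i$ is critical, and its Hessian is diagonal. Wherever items 1 and 3 assign a sign, entry $l\notin\{0,i\}$ has the sign of $S_{il}$, and entry $0$ has the sign of $T_i^\circ$.*

The first sentence follows from symmetry, and the entries $l\ge1$ follow from (2.5). For entry $0$, put $\psi(z)=\varphi_t(Rz)$. Criticality gives $\mathbb E\,z_i\psi'(z_i)=0$. Therefore

$$R^2\,\mathbb E\,\varphi_t''(Rz_i)=\mathbb E[\psi''(z_i)-z_i\psi'(z_i)]=\varepsilon R^4\big[h_4(r(t),t)\,T_i^\circ(t)+o(1)\big].\tag{2.6}$$

The last step holds because $\psi\mapsto\psi''-z\psi'$ multiplies the $k$-th Hermite coefficient by $-k$. The error is controlled as in (2.5).

**(P3)** *Let $t\in U_j$ and $i\in\{2j-1,2j\}$. In the plane of axes $i$ and $i+1$, each open quadrant contains at most one critical point. Its value exceeds the values at both axis minima.*

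Let $\alpha$ be the angle in the quadrant and put $q=\sin^2\alpha$. The error in (2.5) is even about both ends of the arc and small in $C^4(\alpha)$. Hence it is small in $C^2(q)$. By item 2, $g$ is strongly concave in $q$, uniformly for $r$ near $r(t)$. So $\min_rg$ is strictly concave in $q$, which proves (P3).

Write $f_\varepsilon=g(\cdot,0)$, and let $\theta^\infty$ be its minimizer on the positive part of axis $n$. Since $\rho_\varepsilon$ is smooth, the Hessian of $g$ near this point is continuous down to $t=0$. The uniform estimates above make its transverse entries positive. Hence $\theta^\infty$ is a strict local minimizer. By (2.5),

$$f_\varepsilon(\theta^\infty)\ge\gamma+\varepsilon A\,\nu_J(0)-o(\varepsilon).$$

Choose a closed ball $\mathbb B$ around $\theta^\infty$ and a number $\beta>0$ such that $f_\varepsilon\ge f_\varepsilon(\theta^\infty)$ on $\mathbb B$ and $f_\varepsilon\ge f_\varepsilon(\theta^\infty)+\beta$ on $\partial\mathbb B$.

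**Step 3: a finite instance.** Approximate $\rho_\varepsilon$, weakly and in every moment, by uniform distributions on finite multisets invariant under coordinate sign changes. Rescale the coordinates to unit variance and keep the independent sign $z_0$. These are solvable instances. By (H1), one constant $L$ bounds $|\partial_tg|$ on $\mathbb B$ for all of them.

Choose $\eta_0>0$ below all the $U_j$, with $2L\eta_0<\beta/4$. Make it so small that, for $t\le\eta_0$, the minimizer on the positive part of axis $n$ is interior to $\mathbb B$ and has $f_\varepsilon<f_\varepsilon(\theta^\infty)+\beta/4$.

Consider $t\in[\eta_0/2,1]$. The quantities behind (P1)–(P3) are $\partial_v^2g$, the angular derivatives of $r^{-4}g$, and $r^{-4}\mathbb E[\psi''-z_i\psi']$. Because the variances are exactly one, the quadratic Taylor polynomial of $\varphi_t$ contributes nothing to them. Each is then the expectation of a polynomially bounded function that is continuous in all parameters, including at $r=0$. So they converge uniformly on compact parameter sets.

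Fix an approximation for which

- (P1)–(P3) hold on $[\eta_0/2,1)$;
- the statement about axis $n$ holds on $[\eta_0/2,\eta_0]$;
- $|f-f_\varepsilon|<\min(\beta/4,\varepsilon^2)$ on $\mathbb B$.

Finally, double coordinate $1$ of every $a_i$. This is a diagonal change of variables, which we also apply to $\mathbb B$. It preserves the symmetries, the critical values and the signs of the Hessians. Axis $1$ is now the unique direction of most negative curvature at the origin.

**Step 4: the run.** By symmetry, the gradient flow has the form $d\theta_l/du=\theta_l\,b_l(\theta)$ with continuous $b_l$. Thus coordinate subspaces are invariant. Where $\theta_l=0$, the number $-b_l$ is the $l$-th diagonal entry of the Hessian.

Near the origin, $b_1$ exceeds every other $b_l$. A nonzero ratio $\theta_l/\theta_1$ therefore diverges backward in time. So a trajectory that leaves the origin tangent to axis $1$ lies on that axis.

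Let the mesh be less than $\eta$ and $\eta_0/2$. Suppose the run is on the rest axis $2j-1$, with $j<J$. By (P1) and (P2), it follows the minimizer on that axis while $t\ge\tau_j+\eta$. By item 3, at some step with $t\in U_j$ that point is no longer a local minimizer.

At that step, every Hessian entry except entry $2j$ is positive. Hence the point is not a local minimizer within the plane of axes $2j-1$ and $2j$. It is an isolated critical point of that plane, so some trajectory issues from it. Every such trajectory lies in the plane, since the other coordinates would grow backward in time. The trajectory converges to a critical point of lower value. By (P3) and Proposition 1(b), that point is on axis $2j$.

On axis $2j$, entry $2j+1$ is negative and all other entries are positive. The same argument carries the run to axis $2j+1$, where it is at a local minimizer.

By induction, the run is at the minimizer on axis $n$ at the first step with $t_k\le\eta_0$. Up to reflection, this point is in $\mathbb B$, and $f<f_\varepsilon(\theta^\infty)+\beta/2$ there.

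From then on the run descends continuously at each fixed $t$. While it remains in $\mathbb B$, $f$ can therefore rise by at most $2L\eta_0<\beta/4$. On $\partial\mathbb B$ we have $f>f_\varepsilon(\theta^\infty)+3\beta/4$. So the run never leaves $\mathbb B$, and (2.2) follows.

For the last assertion, follow the flow as above until $t_k\le\eta_0$. Afterwards let $\theta^k$ minimize $g(\cdot,t_k)$ over $\mathbb B$. The same estimates show that this minimizer is interior, so the sequence is a run. ∎

### Proof of Theorem 6

The single stage $[0,1]$ with the probe $-1$ is a staircase. Lemma 5 with $\varepsilon\to0$ gives $\mathcal W\ge\gamma$. For Gaussian homotopies, Proposition 2 gives equality. For any other homotopy, apply Lemma 5 with a small fixed $\varepsilon$ to the staircase of Lemma 4. ∎

### Proof of Proposition 7

We use Smooth Label Cover [13], in the form of [14, Theorem 2.1]. An instance is a regular graph with a map $\pi_{ev}:[m]\to[m']$ for each edge $e$ and each endpoint $v$. A labeling satisfies an edge if the labels of its endpoints have the same image.

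For all $\zeta,\xi>0$ there are $m$, $m'$ and $D=D(\zeta)$ for which the following holds. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\zeta$ of the edges. This remains true under three promises.

- Any two distinct labels at $v$ have the same image for at most a fraction $\xi$ of the edges at $v$.
- Every fiber of every $\pi_{ev}$ has at most $D$ elements.
- Every vertex set of density $\varrho$ spans at least a fraction $\varrho^2/2$ of the edges.

Let $\theta=(c_v)$, with $c_v\in\mathbb R^m$, range over the rational subspace defined by

$$\sum_{i\in\pi_{eu}^{-1}(j)}c_u(i)=\sum_{i\in\pi_{ev}^{-1}(j)}c_v(i)\qquad(e=uv,\ j\in[m']).$$

The measurements are $\langle c_v,y\rangle$ for all $v$ and all $y\in\{\pm1\}^m$. A satisfying labeling gives coordinate vectors $c_v$, so the instance is then solvable.

There is $\delta>0$, independent of $m$, such that

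$$\|c\|_\infty\le\delta\|c\|_2\quad\Longrightarrow\quad\mathbb E_y\,\varphi(\langle c,y\rangle)\ge\gamma-\varepsilon/2.$$

Otherwise, take counterexamples with $\delta\to0$ and $\|c\|_2\to\sigma\in[0,\infty]$. The central limit theorem and Fatou's lemma give a lower limit of at least $\mathbb E\,\varphi(\sigma Z)\ge\gamma$. For $\sigma=\infty$, the limit is infinite by coercivity.

Suppose $f(\theta)<\gamma-\varepsilon$. Then the vertices with $\|c_v\|_\infty>\delta\|c_v\|_2$ have density at least $\varrho=\varepsilon/(2(\gamma-\min\varphi))$. For these vertices define

$$L_v=\{i:|c_v(i)|\ge\tfrac\delta4\|c_v\|_2\},\qquad L_v'=\{i:|c_v(i)|\ge\tfrac{\delta}{4D}\|c_v\|_2\}.$$

Their sizes are at most $16/\delta^2$ and $16D^2/\delta^2$. Choose $\xi$ small in terms of $\varrho$, $\delta$ and $D$. Then at least a fraction $\varrho^2/4$ of the edges join two such vertices and have both maps injective on the sets $L'$.

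Take such an edge $uv$, with $\|c_u\|_2\ge\|c_v\|_2$. The fiber containing the largest entry of $c_u$ has a sum of absolute value at least $\frac34\delta\|c_u\|_2$. The matching fiber at $v$ has the same sum and contains at most one member of $L_v'$. That member must exist and must lie in $L_v$.

Random labels from the lists $L_v$ therefore satisfy, in expectation, at least a fraction $(\varrho^2/4)(\delta^2/16)^2$ of the edges. Taking $\zeta$ below this number completes the reduction. ∎

# 3 SMOOTHING KERNELS

## 3.1 The Amplitude Loss

Let $\varphi(x)=(|x|-1)^2$, so that $\gamma=1-2/\pi$.

A **kernel** here is an even $C^2$ probability density $p$, nonincreasing on $[0,\infty)$, with $p''(0)<0$. We also require bounded $p'$ and $p''$, and a finite absolute moment of some order $\alpha\in(0,1]$.

Define $F$ by $F''=2p$ and $F(0)=F'(0)=0$. Smoothing the term $-2|x|$ at bandwidth $s$ gives, up to an additive constant,

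$$x^2-2sF(x/s)+1.\tag{3.1}$$

This is convex exactly when $s\ge2p(0)$.

**Corollary 8.** *Continuation along (3.1), from $s=2p(0)$ to $0$, has $\mathcal W=1-2/\pi$ if $p$ is a normal density. It has $\mathcal W>1-2/\pi$ for every other kernel.*

**Example.** The critical points of the smoothed objective satisfy $x=\Pi F'(x/s)$, where $\Pi$ projects onto the space of measurement vectors. For $p=\frac12\operatorname{sech}^2$ we have $F'=\tanh$. These are the equations of mean-field annealing for maximizing $y^T\Pi y$ over sign vectors. That homotopy is therefore strictly suboptimal. So are those given by the Poisson kernel, by the Bessel kernels of order greater than three, and by replacing $|x|$ with $\sqrt{x^2+s^2}$.

## 3.2 Traceable Paths

Following [1], call a continuous path of local minimizers **traceable** if the Hessian is nonsingular along it. The counterexamples of Chapter 2 use jumps between axes. For some kernels no traceable counterexample exists.

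Consider the Student kernels

$$p(y)=\tfrac12(1+\beta y^2)^{-(m+1)/2},\qquad m\ge1,$$

where $\beta$ normalizes the mass. The case $m=1$ is the Poisson kernel.

**Theorem 9.** *Take the amplitude loss, a Student kernel and a solvable instance. Every traceable path $\theta(s)$, $0<s<1$, satisfies $\limsup_{s\to0}f(\theta(s))\le1-2/\pi$.*

*Proof Sketch.* These kernels give a differential inequality of second order. It controls the value together with its slope, and a jump can destroy the control of the slope. ∎

## 3.3 Proofs

### Proof of Corollary 8

Put $s=2p(0)t^{1/\alpha}$. We have

$$|\partial_s(sF(x/s))|=2\int_0^{|x|/s}y\,p(y)\,dy\le C(|x|/s)^{1-\alpha},$$

and $ds/dt$ is proportional to $s^{1-\alpha}$. This gives (H1).

The second derivative of (3.1) is $2-4p(x/s)/s$, which gives (H2) and (H3). If (2.1) holds, then

$$2-4p(x/s)/s=\kappa\lambda^2\big(2-4k_\sigma(\lambda x)\big).$$

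Letting $x\to\infty$ gives $\kappa\lambda^2=1$, so $p$ is a normal density. Conversely, a normal density gives (2.1). Now apply Theorem 6. ∎

### Proof of Theorem 9

Dots now denote derivatives in $s$. Along the path put $y_i=x_i/s$, and define

$$Q=\operatorname{avg}y_i^2,\qquad D=\operatorname{avg}y_i^2F''(y_i),\qquad V=\operatorname{avg}F(y_i)-\tfrac s2Q.$$

Then $g=1-2sV$. The point $\theta/s$ is a nondegenerate local maximizer of the expression defining $V$. Let $\mathcal H\succ0$ be the negative of its Hessian, and put $d=\operatorname{avg}y_ia_i$. The implicit function theorem gives $\dot V=-Q/2$. For every real $c$, it also gives

$$\ddot V=d^T\mathcal H^{-1}d\ge2cQ-c^2(sQ-D).\tag{3.2}$$

By (2.4), $\operatorname{avg}y_iF'(y_i)=sQ$ and $\operatorname{avg}F''(y_i)\le s$. Differentiation verifies the identity

$$(1+\beta y^2)F''=1+(m-1)\beta\,(F-yF').$$

Averaging it gives $D\ge(1-s)/\beta+(m-1)(V+s\dot V)$. Substituting in (3.2), we get

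$$\ddot V\ge b\,\dot V+qV+c^2(1-s)/\beta,\qquad b=(m+1)sc^2-4c,\quad q=(m-1)c^2.\tag{3.3}$$

Now do the same computation in one dimension, with the average replaced by the expectation over $a=Z$. Mark the resulting quantities with a subscript $0$. Gaussian integration by parts gives $\mathbb EF''=s$ at the maximizer. Moreover, (3.2) is an equality for $c=Q_0/(sQ_0-D_0)$. With this choice of $c(s)$, the function $V_0$ satisfies (3.3) with equality.

As $s\to1$, both paths tend to $0$, the only critical point at $s=1$. Also $sQ_0-D_0=\mathbb E[yF'-y^2F'']=O(Q_0^2)$, so $c\to\infty$. Thus $b>0$ and $0\le q\le Cb$ near $s=1$.

Let $E=V-V_0$, viewed as a function of $u=1-s$. Then $E''+bE'\ge qE$, and $E,E'\to0$ as $u\to0$. Put $\mu(u)=\sup_{(0,u]}\max(-E,0)$. An integrating factor gives

$$E'(u)\ge-\mu(u)\int_0^uq(u')\exp\Big(-\int_{u'}^ub\Big)\,du'.$$

The integral is bounded on each interval $(0,u_1]$ with $u_1<1$. Hence $\mu(u)\le C'\int_0^u\mu$ there, and Gronwall's inequality gives $\mu=0$.

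Therefore $g\le1-2sV_0$. The right side is the minimum of $G$ over $r$, which tends to $\gamma$ as $s\to0$. Since the path is bounded, $f-g\to0$ along it. ∎

# 4 CONCLUSION & FUTURE DIRECTIONS

## 4.1 Continuation

For solvable sums of double wells, the best worst-case guarantee determines the homotopy within the class (H1)–(H3). Up to changes of scale, it must solve the heat equation.

The theorem concerns deformations that are fixed in advance and shared by all terms. It does not address running time, and it does not estimate the gap $\mathcal W-\gamma$. Computing that gap for mean-field annealing is a natural next step. Another is to treat vector-valued measurements, which arise in affine alignment.

## 4.2 Kernels

For the amplitude loss, the Student kernels share the Gaussian guarantee along traceable paths. They can lose it once the path breaks. We do not know whether any further kernel has this property.
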